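# Sharpness Maximization in Calibrated Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional predictors are routinely designed to be as sharp as possible subject to calibration. Gneiting, Balabdaoui and Raftery conjectured that this rule leads to the true conditional distribution, and Pal asked which notions of calibration make it do so. Auto-calibration is known to suffice, but learning algorithms usually enforce weaker notions. For bounded outcomes, we settle the question for every combination of seven standard notions and every continuous measure of spread. The rule is sound under isotonic calibration exactly when the measure is concave and supermodular in the stochastic order. Under threshold or strong threshold calibration it must be concave and modular, under marginal calibration affine, and under quantile or probabilistic calibration constant. We also prove that the excess entropy of an isotonically calibrated predictor bounds its Kullback–Leibler divergence from the truth. Its average variance, in contrast, can be smaller than the true one by an arbitrarily large factor.

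## 1 Introduction

Consider a covariate $X$ and a real outcome $Y$, and let $G$ be the conditional distribution function of $Y$ given $X$. A distributional predictor observes $X$ and reports a distribution function $F$. The usual design rule is to *maximize sharpness subject to calibration* [1]. One fixes a measure of spread $H$, such as variance or entropy, and seeks the calibrated predictor with the smallest $\mathbb E H(F)$. The rule is sound only if no calibrated predictor is sharper than the truth:

$$\mathbb E H(F)\ \ge\ \mathbb E H(G). \tag{1}$$

The *sharpness principle* conjectured in [1] says that sufficiently strong calibration forces (1). Pal [2] posed the problem of finding the notions of calibration under which $G$ is the unique sharpest predictor.

One answer is known: (1) holds for concave $H$ under auto-calibration, which requires $Y$ to have law $F$ given the entire function $F$ [3]. Conditioning on a function is hard to enforce. Practical methods instead target probabilistic calibration [4], strong threshold calibration [5], or isotonic calibration [6, 7]. This leaves the question: *for which pairs of a calibration notion and a measure of spread is the rule sound?*

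**Example.** Let $X$ be a fair bit and $Y\in\{0,1,2\}$. The true probability vectors are $(\frac12,0,\frac12)$ at $X=0$ and $(0,1,0)$ at $X=1$. Isotonic distributional regression [6] with unlimited data reports $(\frac12,\frac14,\frac14)$ and $(0,\frac34,\frac14)$. The average spreads are:

| | Variance | Entropy (bits) | $\int F(1-F)$ |
|---|---|---|---|
| Truth | $1/2$ | $0.5$ | $1/4$ |
| Predictor | $7/16$ | $1.16$ | $5/16$ |

Variance prefers the wrong predictor, and the other two measures prefer the truth. We will see that they do so for every isotonically calibrated predictor. What matters is how $H$ changes when two crossing distribution functions are replaced by their maximum and minimum.

**Contributions.** Theorem 2 gives a necessary and sufficient condition on a continuous $H$ for (1), under each combination of seven notions from the current calibration hierarchy [8, 9]. It also determines when the truth is the unique sharpest predictor. To complete the classification, we prove that isotonic and strong threshold calibration together are equivalent to auto-calibration (Proposition 3).

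Differential entropy is not continuous and needs separate treatment. It satisfies the principle under isotonic calibration and violates it under strong threshold calibration (Theorem 5). For variance, we find the exact order of the worst violation under isotonic calibration (Proposition 6).

**Further Related Work.**

**The sharpness principle.** Examples in [1, 10] show that probabilistic or marginal calibration alone does not give (1) for particular measures. The variance inequality stated under probabilistic calibration in the arXiv version of [2] conflicts with the example in [1], and we do not use it. Positive results for auto-calibration come from decompositions of proper scores [3, 11, 12]. For $H(F)=\int\psi(F(t))\,dt$ with $\psi$ concave, threshold calibration suffices by the binary theory [13] applied at each threshold; see [14] for the continuous ranked probability score (CRPS). To our knowledge, the converses over all continuous $H$, and the positive results specific to isotonic calibration, are new.

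**Calibration hierarchies.** Our definitions follow [7, 8, 9]. We omit the exceedance calibration of [1], which is not determined by the joint law of $(F,Y)$.

**Constraints as multipliers.** Kiyani, Pappas and Hassani [15] minimize the length of prediction sets by letting the test functions that define coverage act as Lagrange multipliers. Section 3.1 applies this technique to full predictive distributions.

## 2 Problem Formulation

### 2.1 Preliminaries on calibration and sharpness

Let $\mathcal P$ be the set of distribution functions of probability measures on $[0,1]$. Other bounded intervals are handled by rescaling. The metric $\int_0^1|P-Q|$ metrizes weak convergence and makes $\mathcal P$ compact. We write $\delta_s$ for the point mass at $s$.

We order $\mathcal P$ pointwise, which is the reverse of the stochastic order. The pointwise maximum $P\vee Q$ and minimum $P\wedge Q$ are continuous operations. An *upper set* is a Borel set $U\subseteq\mathcal P$ such that $P\in U$ and $Q\ge P$ imply $Q\in U$. Let $\mathcal P_0$ be the set of increasing homeomorphisms of $[0,1]$. It is convex, dense in $\mathcal P$, and closed under $\vee$ and $\wedge$.

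A *model* is a random pair $(F,G)\in\mathcal P^2$, with $Y$ drawn from $G$ given $(F,G)$. It is *regular* if $F,G\in\mathcal P_0$ almost surely.

**Calibration.** Put $Z=F(Y)$ and define the residuals

$$e(t)=G(t)-F(t),\qquad r(u)=G(F^{-1}(u))-u=\Pr(Z\le u\mid F,G)-u.$$

We use $r$ only for regular models. Each condition below is required for all $t\in[0,1]$ and $u\in(0,1)$.

| Notion | Condition |
|---|---|
| Auto (AC) | $\mathbb E[e(t)\mid F]=0$ |
| Threshold (TC) | $\mathbb E[e(t)\mid F(t)]=0$ |
| Isotonic (IC) | TC, and $\mathbb E[e(t)\mathbf 1\{F\in U\}]\le0$ for every upper set $U$ |
| Marginal (MC) | $\mathbb E\,e(t)=0$ |
| Strong threshold (STC) | $\mathbb E[r(u)\mid F(t)]=0$ |
| Quantile (QC) | $\mathbb E[r(u)\mid F^{-1}(u)]=0$ |
| Probabilistic (PC) | $\mathbb E\,r(u)=0$ |

The IC conditions are the optimality conditions for $F(t)$ to be the isotonic regression of $\mathbf 1\{Y\le t\}$ on $F$. STC says that $Z$ is uniform and independent of each single value $F(t)$. For regular models,

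$$\mathrm{AC}\Rightarrow\mathrm{IC}\Rightarrow\mathrm{TC}\Rightarrow\mathrm{MC},\qquad \mathrm{AC}\Rightarrow\mathrm{STC}\Rightarrow\mathrm{QC}\Rightarrow\mathrm{PC},\qquad \mathrm{STC}\Rightarrow\mathrm{TC}. \tag{2}$$

The two implications out of STC follow from $\{F^{-1}(u)\le t\}=\{F(t)\ge u\}$ and $\{Y\le t\}=\{Z\le F(t)\}$. The others are immediate.

**Sharpness.** A measure of spread is a function $H:\mathcal P\to\mathbb R$, with smaller values meaning sharper predictions. Concavity refers to mixtures. We call $H$ *supermodular* if

$$H(P\vee Q)+H(P\wedge Q)\ \ge\ H(P)+H(Q)\qquad\text{for all }P,Q,$$

and *modular* if equality always holds. Write $G_\varepsilon=(1-\varepsilon)F+\varepsilon G$. A concave $H$ has the Bregman divergence

$$D_H(G,F)=H(F)-H(G)+\lim_{\varepsilon\downarrow0}\frac{H(G_\varepsilon)-H(F)}{\varepsilon}\ \in[0,\infty].$$

### 2.2 Problem Statement

Let $\mathcal C$ be any subset of the seven notions.

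> **Sharpness Problem.** Say that $H$ satisfies the *principle* under $\mathcal C$ if (1) holds in every regular model that satisfies all notions in $\mathcal C$. Say that it satisfies the *strong principle* if, in addition, equality forces $F=G$ almost surely. Determine all such $H$.

## 3 Characterizations of the Sharpness Principle

### 3.1 A Minimax Formulation

We start with an abstract notion of calibration. Let $\mathcal T$ be a convex cone, containing $0$, of continuous tests $\tau:\mathcal P\times[0,1]\to\mathbb R$. Write $\tau(P,Q)=\int\tau(P,y)\,dQ(y)$ and assume $\tau(P,P)=0$. Call a model, regular or not, *$\mathcal T$-calibrated* if $\mathbb E\,\tau(F,Y)\le0$ for all $\tau\in\mathcal T$.

**Proposition 1 (Strong duality).** *For continuous $H$,*

$$\sup_{\mathcal T\text{-calibrated models}}\mathbb E\,[H(G)-H(F)]\;=\;\inf_{\tau\in\mathcal T}\ \max_{P,Q\in\mathcal P}\ \big[H(Q)-H(P)-\tau(P,Q)\big].$$

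Thus (1) holds for all $\mathcal T$-calibrated models exactly when the scoring rule $H(P)+\tau(P,y)$ can be made proper up to an arbitrarily small error. The natural multiplier is the derivative of $H$. This suggests asking whether that derivative is among the tests that a given notion allows.

### 3.2 The Main Theorem

**Theorem 2 (Classification).** *Let $H:\mathcal P\to\mathbb R$ be continuous.*

*(a) $H$ satisfies the principle under $\mathcal C$ if and only if it has the property in the first row that applies.*

| Row | $\mathcal C$ contains | $H$ is |
|---|---|---|
| 1 | AC, or both IC and STC | concave |
| 2 | IC | concave and supermodular |
| 3 | TC or STC | concave and modular |
| 4 | MC | affine |
| 5 | at most QC and PC | constant |

*(b) When the principle holds, every regular model satisfying $\mathcal C$ has*

$$\mathbb E\,D_H(G,F)\ \le\ \mathbb E H(F)-\mathbb E H(G).$$

*(c) The strong principle holds if and only if the principle holds and $H$ is strictly concave on $\mathcal P_0$.*

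The sufficiency proofs for AC, IC, TC and MC also cover non-regular models, such as those with discrete predictions. By part (b), a calibrated predictor that is nearly as sharp as the truth is close to the truth in $D_H$.

Rows 2 and 3 can be read through the multiplier. TC allows the derivative of $H$ with respect to $F(t)$ to depend only on $F(t)$, which is modularity. IC also allows it to increase with the other values $F(s)$, which is supermodularity. The second case of Row 1 rests on the following fact.

**Proposition 3.** *A regular model satisfies both IC and STC if and only if it satisfies AC.*

The five classes are distinct, as the following measures show.

- **Variance (Row 1 only).** Variance is concave. The first two moments are affine and modular, so expanding the squared mean gives
$$\operatorname{Var}(P\vee Q)+\operatorname{Var}(P\wedge Q)-\operatorname{Var}P-\operatorname{Var}Q=-2\int(P-Q)_+\int(Q-P)_+.$$
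This is negative whenever $P$ and $Q$ cross.
- **Window concentration (Rows 1–2).** The measure $-\int_0^{1/2}(F(t+\frac12)-F(t))^2\,dt$ is concave and supermodular, but not modular.
- **CRPS entropy (Rows 1–3).** The measure $\Gamma(F)=\int F(1-F)$ is strictly concave and modular.
- **The mean (Rows 1–4).** It is affine and not constant.

### 3.3 Location-Free Measures

Call $H$ *location-free* if it is unchanged by every translation that keeps a distribution inside $[0,1]$.

**Corollary 4.** *Let $H$ be continuous and location-free. In Row 3, it satisfies the principle if and only if*

$$H(F)=c+\int_0^1\psi(F(t))\,dt$$

*for a continuous concave $\psi$ with $\psi(0)=\psi(1)=0$. It satisfies the strong principle if and only if $\psi$ is also strictly concave. In Rows 4 and 5, it satisfies the principle only if it is constant.*

For example, average the widths of the central prediction intervals over their nominal levels $p$, with a continuous weight $w(p)\ge0$. This gives $\psi(u)=\int_{|2u-1|}^1w(p)\,dp$. The resulting measure is sound under TC exactly when $w$ is nondecreasing.

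## 4 Guarantees for Entropy and Variance

Let $h(F)=-\mathrm{KL}(F\,\|\,\mathrm{Unif}[0,1])$ denote differential entropy.

**Theorem 5 (Entropy).** *(a) For every IC model, regular or not, and every fixed $\lambda\in\mathcal P$,*

$$\mathbb E\,\mathrm{KL}(G\|\lambda)\ \ge\ \mathbb E\,\mathrm{KL}(G\|F)+\mathbb E\,\mathrm{KL}(F\|\lambda).$$

*In particular, if $\mathbb E h(G)>-\infty$, then $\mathbb E h(F)-\mathbb E h(G)\ge\mathbb E\,\mathrm{KL}(G\|F)$.*

*(b) There is an STC model with smooth positive densities in which $\mathbb E h(F)<\mathbb E h(G)$.*

IC depends only on the law of $(F,Y)$, so we may take $G=\delta_Y$ in part (a). For finitely many outcomes and uniform $\lambda$, this says that the expected log loss of an isotonically calibrated predictor is at most the average Shannon entropy it reports. Differential entropy is concave and modular on absolutely continuous distributions, so part (b) shows that continuity matters in Row 3.

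When the principle fails, it can fail by a large factor.

**Proposition 6 (Size of the violation).**

*(a) Every TC model with outcomes and predictions supported on $\{0,\dots,n\}$ has $\mathbb E\operatorname{Var}F\ge\frac1n\,\mathbb E\operatorname{Var}G$.*

*(b) For every $n\ge2$, some IC model on $\{0,\dots,n\}$ has $0<\mathbb E\operatorname{Var}F\le\frac{6(n+1)}{n^2}\,\mathbb E\operatorname{Var}G$.*

*(c) Among regular models satisfying QC and MC, the ratio $\mathbb E\Gamma(F)/\mathbb E\Gamma(G)$ has infimum $0$.*

The worst variance ratio under isotonic calibration is therefore $\Theta(1/n)$.

## 5 Conclusion and Discussion

The measure of spread has to be matched to the notion of calibration. CRPS entropy is sound under threshold calibration, and Shannon and differential entropy are sound under isotonic calibration. Within the hierarchy, variance needs auto-calibration. No nonconstant continuous measure is sound under quantile or probabilistic calibration alone.

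Theorem 2 assumes bounded scalar outcomes and a continuous $H$, and it quantifies over all data distributions. We have not classified all semicontinuous measures, nor the measures that are sound for one fixed distribution.

## Appendix A: Outline

Appendix B proves five lemmas. Lemmas 7 and 8 give the positive results, and Lemmas 9–11 give the converses. Appendices C and D prove the statements of Sections 3 and 4.

## Appendix B: Technical Lemmas

**Lemma 7 (Finitely many thresholds).** *Let $K=\{x\in\mathbb R^m:0\le x_1\le\dots\le x_m\le1\}$, and let $\phi:K\to\mathbb R$ be continuous and concave. Fix $t_1<\dots<t_m$ and put $x=(F(t_k))_k$ and $y=(G(t_k))_k$. Suppose that the model is TC and $\phi$ is modular, or that the model is IC and $\phi$ is supermodular. Then $\mathbb E\phi(x)\ge\mathbb E\phi(y)$.*

*Proof.* We first reduce to smooth $\phi$. Take a smooth probability density $\rho$ with compact support in the interior of $K$, and set

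$$\phi_\varepsilon(x)=\int\phi\big((1-\varepsilon)x+\varepsilon z\big)\rho(z)\,dz=\varepsilon^{-m}\int_K\phi(w)\,\rho\Big(\frac{w-(1-\varepsilon)x}{\varepsilon}\Big)dw.$$

The second expression is smooth on $\mathbb R^m$. The map $x\mapsto(1-\varepsilon)x+\varepsilon z$ is affine and commutes with $\vee$ and $\wedge$, so $\phi_\varepsilon$ inherits the hypotheses on $K$. Also $\phi_\varepsilon\to\phi$ uniformly on $K$. We may therefore assume that $\phi$ is smooth.

Applying supermodularity to small coordinate rectangles gives the usual criterion [16]: $\partial_j\partial_k\phi\ge0$ for $j\ne k$, with equality in the modular case. This holds in the interior of $K$, and on all of $K$ by continuity. Concavity gives

$$\phi(y)-\phi(x)\le\sum_k\partial_k\phi(x)\,e(t_k).$$

It remains to show that each term has nonpositive expectation.

In the modular case, $\partial_k\phi$ is constant on each convex slice $K\cap\{x_k=a\}$. It is thus a continuous function of $F(t_k)$, and the expectation is zero by TC.

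In the supermodular case, let $L=\max_K|\partial_k^2\phi|$ and $g(x)=\partial_k\phi(x)+Lx_k$. All partial derivatives of $g$ are nonnegative and $K$ is convex, so $g$ is nondecreasing on $K$. Each event $\{g(x)>a\}$ therefore has the form $\{F\in U\}$ with $U$ an upper set. Write

$$g(x)=\min g+\int_{\min g}^{\max g}\mathbf 1\{g(x)>a\}\,da.$$

Then IC and $\mathbb E\,e(t_k)=0$ give $\mathbb E[g(x)e(t_k)]\le0$. TC gives $\mathbb E[x_ke(t_k)]=0$. Hence $\mathbb E[\partial_k\phi(x)e(t_k)]\le0$. ∎

**Lemma 8 (Divergence bound).** *Let $H$ be bounded, measurable and concave. If $\mathbb E H(G_\varepsilon)\le\mathbb E H(F)$ for all $\varepsilon\in(0,1]$, then $\mathbb E D_H(G,F)\le\mathbb E H(F)-\mathbb E H(G)$.*

*Proof.* The quotient $(H(G_\varepsilon)-H(F))/\varepsilon$ has nonpositive expectation. By concavity it is at least $H(G)-H(F)$ and increases as $\varepsilon\downarrow0$. By monotone convergence, its limit has nonpositive expectation. ∎

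Replacing $G$ by $G_\varepsilon$ multiplies $e$ and $r$ by $\varepsilon$. It therefore preserves each of the seven notions, as well as regularity.

**Lemma 9 (Telescoping).** *Let $a,b:[0,1]\to\mathbb R$ be continuous. Suppose that $a(s)+b(s)\ge a(s+\varepsilon)+b(s-\varepsilon)$ whenever $0<\varepsilon\le\min(s,1-s)$. Then $a(1)-a(0)\le b(1)-b(0)$.*

*Proof.* Take $\varepsilon=1/n$ and sum over $s=k/n$ for $1\le k<n$. This gives $a(1)-a(1/n)\le b(1-1/n)-b(0)$. Let $n\to\infty$. ∎

**Lemma 10 (STC models).** *Let $R_+,R_-$ be random elements of $\mathcal P_0$ such that $R_+(t)$ and $R_-(t)$ have the same law for each $t$. Fix $T_+,T_-\in\mathcal P_0$, put $\bar T=(T_++T_-)/2$, and let $\sigma$ be an independent fair sign. Then $(F,G)=(\bar T\circ R_\sigma,\ T_\sigma\circ R_\sigma)$ is a regular STC model.*

*Proof.* The residual $r(u)=T_\sigma(\bar T^{-1}(u))-u$ depends only on $\sigma$ and has mean zero. For each $t$, the variable $F(t)$ has the same law under both signs, so it is independent of $\sigma$. ∎

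Let $\mathcal P_1\subset\mathcal P_0$ consist of the smooth diffeomorphisms of $[0,1]$ that equal the identity near $0$ and $1$. This set is convex and dense in $\mathcal P$.

**Lemma 11 (Quantile repair).** *Let $(F,G)$ take finitely many values in $\mathcal P_1^2$, let $H$ be continuous, and let $\varepsilon>0$. There are a regular QC model $(\tilde F,\tilde G)$ and constants $C>0$ and $b\in\mathbb R$ such that*

$$|C\,\mathbb E H(\tilde F)-\mathbb E H(F)-b|\le\varepsilon,\qquad|C\,\mathbb E H(\tilde G)-\mathbb E H(G)-b|\le\varepsilon.$$

*The new model is MC if the original is. If $H$ vanishes on point masses, then $b=0$.*

*Proof.* We smooth the quantile calibration error and then cancel it using predictions that are nearly point masses.

*Step 1: Smoothing.* Choose $c\in(0,\frac12)$ such that all values of $F$ and $G$ equal the identity outside $[c,1-c]$. Let $\chi$ be smooth, compactly supported in $(0,1)$, and equal to $1$ on $[c,1-c]$. Let $\Theta$ be independent of $(F,G)$, with a smooth density $\rho$ supported in $[-\gamma,\gamma]$. For small $\gamma<c/2$, the map $\varphi(t)=t+\Theta\chi(t)$ is a diffeomorphism of $[0,1]$. Set

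$$(\hat F,\hat G)=(F\circ\varphi^{-1},\ G\circ\varphi^{-1}).$$

This operation preserves MC and leaves $r$ unchanged. Fix $\gamma$ so small that both expected spreads change by at most $\varepsilon/2$.

We have $r(u)=0$ outside $[c,1-c]$, and $\hat F^{-1}(u)=F^{-1}(u)+\Theta$ inside it. Hence, for every bounded Borel $g$,

$$\mathbb E\big[r(u)\,g(\hat F^{-1}(u))\big]=\int g(t)\,d(t,u)\,dt,\qquad d(t,u):=\mathbb E\big[r(u)\,\rho(t-F^{-1}(u))\big]. \tag{3}$$

The function $d$ is smooth and supported in $[c/2,1-c/2]\times[c,1-c]$. Put $M=1+4\sup(|\partial_td|+|\partial_ud|)$ and $I=[c/4,1-c/4]$.

*Step 2: Narrow predictions.* Fix a width $\eta\in(0,c/4)$ and a coefficient $\beta\in\{-2,1\}$. For $s\in I$, define $N_s\in\mathcal P_0$ by setting $N_s^{-1}(u)=s+\eta u$ on $[\eta,1-\eta]$ and interpolating linearly to $N_s^{-1}(0)=0$ and $N_s^{-1}(1)=1$. Let

$$T_s(u)=u+\frac\beta M\,d(s+\eta u,\,u).$$

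Then $T_s'\ge\frac12$ and $T_s$ is the identity outside $[c,1-c]$, so $T_s\in\mathcal P_0$.

Consider the pairs $(N_s,\ T_s\circ N_s)$, weighted by the measure $M\,ds$ on $I$. Their residuals are $r_s(u)=T_s(u)-u$ and $e_s(t)=r_s(N_s(t))$. Since $I+\eta u$ contains $[c/2,1-c/2]$, substituting $t=s+\eta u$ gives

$$\int_Ir_s(u)\,g(N_s^{-1}(u))\,M\,ds=\beta\int g(t)\,d(t,u)\,dt. \tag{4}$$

Next, $e_s(t)$ vanishes unless $s=t-\eta u$ for some $u\in[c,1-c]$, in which case it equals $\beta d(t,u)/M$. This value of $s$ lies in $I$ whenever $d(t,u)\neq0$. Therefore

$$\int_Ie_s(t)\,M\,ds=\beta\eta\int_0^1d(t,u)\,du. \tag{5}$$

*Step 3: Mixing.* Take $\eta<c/8$ and add three measures:

- the law of $(\hat F,\hat G)$;
- the family of Step 2 with width $\eta$ and coefficient $-2$;
- the family of Step 2 with width $2\eta$ and coefficient $1$.

Divide by the total mass $C=1+2M|I|$ to obtain the law of $(\tilde F,\tilde G)$. By (3) and (4), the quantile errors cancel because $1-2+1=0$, so the model is QC. By (5), the marginal errors of the two added families cancel because $-2\eta+2\eta=0$, so MC is preserved.

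In a family of width $\eta$, both $N_s$ and $T_s\circ N_s$ give mass at least $1-2\eta$ to $[s,s+\eta]$. They therefore tend to $\delta_s$ uniformly in $s$ as $\eta\to0$. Since $M$ does not depend on $\eta$, both inequalities hold for small $\eta$, with $b=2M\int_IH(\delta_s)\,ds$. ∎

## Appendix C: Proofs of Section 3

**Proof of Proposition 1.** For a probability measure $\pi$ on $\mathcal P^2$, let

$$\mathcal L(\pi,\tau)=\mathbb E_\pi[H(G)-H(F)-\tau(F,G)].$$

These measures form a weakly compact convex set, and $\mathcal T$ is convex. With the supremum norm on $\mathcal T$, the function $\mathcal L$ is continuous and affine in each argument. Under these conditions, Sion's theorem [17] gives $\sup_\pi\inf_\tau\mathcal L=\inf_\tau\sup_\pi\mathcal L$.

Since $\mathcal T$ is a cone, $\inf_\tau\mathcal L$ equals $\mathbb E_\pi[H(G)-H(F)]$ when $\pi$ is $\mathcal T$-calibrated, and $-\infty$ otherwise. For fixed $\tau$, the supremum over $\pi$ is attained at a point mass. ∎

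**Proof of Proposition 3.** AC implies both notions by (2). Conversely, assume IC and STC, and fix $u\in(0,1)$. Put $q=F^{-1}(u)$ and define a finite signed measure on $\mathcal P$ by

$$\nu(U)=\mathbb E[(G(q)-u)\mathbf 1\{F\in U\}].$$

We first show that $\nu(U)\le0$ for every upper set $U$. This is a form of the known link between isotonic distributional and quantile regression [6, 7], and we prove it directly.

For $t<t'$, the sets $V=U\cap\{P:P(t')\ge u\}$ and $W=\{P:P(t)\ge u\}$ are upper sets. The event $E=\{F\in U,\ t<q\le t'\}$ has indicator $\mathbf 1\{F\in V\cup W\}-\mathbf 1\{F\in W\}$. Applying IC to $V\cup W$ and TC to $W$ gives $\mathbb E[e(t)\mathbf 1_E]\le0$. Since $F(t)<u$ on $E$, it follows that

$$\mathbb E[(G(t)-u)\mathbf 1_E]\le0.$$

Sum this over the cells $(t,t']$ of a partition of $(0,1]$, and let the mesh tend to zero. Continuity of $G$ and bounded convergence give $\nu(U)\le0$.

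Now suppose that two upper sets satisfy $\nu(U)=\nu(U')=0$. Then $\nu(U\cap U')+\nu(U\cup U')=0$. Both terms are nonpositive, so both vanish. The upper sets on which $\nu$ vanishes therefore form a $\pi$-system.

By STC, this system contains $\mathcal P$ and every set $\{P:P(t)\ge a\}$. These sets generate the Borel $\sigma$-field, so $\nu=0$. Since $u$ was arbitrary, $Z$ is uniform and independent of $F$. Hence $\Pr(Y\le t\mid F)=\Pr(Z\le F(t)\mid F)=F(t)$, which is AC. ∎

**Proof of Theorem 2.**

*Sufficiency in (a).* In Row 1, AC holds by Proposition 3. The conditional law of $G$ given $F$ then has barycenter $F$, and Jensen's inequality gives (1). In Row 4, $\mathbb E H(F)=H(\mathbb EF)=H(\mathbb EG)=\mathbb E H(G)$. Row 5 is trivial.

In Row 2 the model is IC, and in Row 3 it is TC by (2). Let $t_k=(k-1)/m$ for $1\le k\le m+1$. For $x\in K$, let $P_x\in\mathcal P$ equal $x_k$ on $[t_k,t_{k+1})$. The map $x\mapsto P_x$ is continuous and affine, and it preserves $\vee$ and $\wedge$. So Lemma 7 applies to $\phi(x)=H(P_x)$.

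When $x=(F(t_k))_{k\le m}$, the distribution $P_x$ is obtained from $F$ by rounding up to the grid. It is therefore within distance $1/m$ of $F$, and the same holds for $G$. Letting $m\to\infty$ and using uniform continuity of $H$ gives (1).

*Necessity in (a).* Assume the principle under $\mathcal C$. By continuity and density, it suffices to prove each property on $\mathcal P_0$ or on $\mathcal P_1$.

*Concavity, in every row.* Given $P,Q\in\mathcal P_0$ and $\theta\in(0,1)$, let $G=P$ with probability $\theta$ and $G=Q$ otherwise. Let $F=\theta P+(1-\theta)Q$. This model is AC, so it satisfies all seven notions. Inequality (1) is then the concavity inequality.

*Row 2.* Given $P,Q\in\mathcal P_0$, let $v=(P-Q)_+$ and $w=(Q-P)_+$. Define two segments in $\mathcal P_0$:

$$A_s=P\wedge Q+sv,\qquad B_s=Q+sv=A_s+w,\qquad 0\le s\le1.$$

Let $(F,G)$ equal $(A_s,A_{s+\varepsilon})$ or $(B_s,B_{s-\varepsilon})$, each with probability $\frac12$. The residuals $e(t)$ are $\varepsilon v(t)$ and $-\varepsilon v(t)$ respectively. We check the notions in turn.

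- If $v(t)>0$, then $w(t)=0$ and $A_s(t)=B_s(t)$, so the residuals cancel. This gives TC.
- An upper set containing $A_s$ also contains $B_s$. This gives IC.
- If $A_s^{-1}(u)=B_s^{-1}(u)$, the two values of $r(u)$ cancel. Otherwise $w>0$, and hence $v=0$, at both quantiles, so both values vanish. This gives QC.

The model thus satisfies every notion that $\mathcal C$ can contain in Row 2. By (1), Lemma 9 applies to $a(s)=H(A_s)$ and $b(s)=H(B_s)$. Its conclusion is

$$H(P)-H(P\wedge Q)\le H(P\vee Q)-H(Q),$$

which is supermodularity.

*Row 3.* Given $P,Q,T\in\mathcal P_0$, put $T_s=(1-s)\,\mathrm{id}+sT$ and

$$a(s)=H(T_s\circ(P\vee Q))+H(T_s\circ(P\wedge Q)),\qquad b(s)=H(T_s\circ P)+H(T_s\circ Q).$$

Let $R_+$ be a fair choice between $P\vee Q$ and $P\wedge Q$, and let $R_-$ be a fair choice between $P$ and $Q$. Their values at each $t$ have the same law. Lemma 10 with $T_\pm=T_{s\pm\varepsilon}$ gives an STC model, which satisfies $\mathcal C$ by (2). Hence

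$$a(s)+b(s)\ge a(s+\varepsilon)+b(s-\varepsilon).$$

Taking $T_\pm=T_{s\mp\varepsilon}$ gives the same inequality with $a$ and $b$ exchanged. Two applications of Lemma 9 yield

$$a(0)-b(0)=a(1)-b(1).$$

The left side does not depend on $T$. Let $T$ converge pointwise to $0$ on $[0,\frac12)$ and to $1$ on $(\frac12,1]$. For each $R\in\mathcal P_0$, the function $T\circ R$ then converges to the point mass at the median of $R$. The medians of $P\vee Q$ and $P\wedge Q$ are those of $P$ and $Q$, in some order. So $a(1)-b(1)\to0$, and therefore $a(0)=b(0)$. This is modularity.

*Row 4.* Here $\mathcal C\subseteq\{\mathrm{MC},\mathrm{QC},\mathrm{PC}\}$. Given $P,Q\in\mathcal P_1$, let $F$ be a fair choice between them and let $G=(P+Q)/2$. This model is MC, so its repair from Lemma 11 satisfies $\mathcal C$. Applying (1) to the repair and letting $\varepsilon\to0$ gives

$$\tfrac12H(P)+\tfrac12H(Q)\ge H\big(\tfrac12P+\tfrac12Q\big).$$

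Together with concavity and continuity, this makes $H$ affine.

*Row 5.* Apply Lemma 11 to a deterministic pair $(P,Q)\in\mathcal P_1^2$. The repair satisfies $\mathcal C$, so $H(P)\ge H(Q)$. Since $P$ and $Q$ are arbitrary, $H$ is constant.

*Part (b).* The models $(F,G_\varepsilon)$ are regular and satisfy $\mathcal C$, so Lemma 8 applies.

*Part (c).* If $H$ is strictly concave on $\mathcal P_0$ and $F\ne G$, then

$$D_H(G,F)\ge2H(G_{1/2})-H(F)-H(G)>0.$$

Part (b) then gives the strong principle. If $H$ is concave but not strictly concave on $\mathcal P_0$, one of the AC models used above for concavity has equality in (1) with $F\ne G$. ∎

**Proof of Corollary 4.** Every measure of the stated form is continuous, concave and modular. Conversely, let $H$ be continuous, concave, modular and location-free. Subtract the common value $c=H(\delta_s)$. Modularity gives

$$H(F)=H(F\vee\delta_s)+H(F\wedge\delta_s).$$

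For $Y\sim F$, the two distributions on the right are the laws of $\min(Y,s)$ and $\max(Y,s)$.

Put $\psi_n(u)=H(u\delta_0+(1-u)\delta_{1/n})$. If $F$ is supported on multiples of $1/n$, cutting at each grid point and translating gives

$$H(F)=\sum_{k=0}^{n-1}\psi_n(F(k/n)).$$

The choice $F=u\delta_0+(1-u)\delta_1$ shows that $\psi_1=n\psi_n$. Hence $H(F)=\int\psi_1(F)$ on a dense set, and everywhere by continuity. By its definition, $\psi=\psi_1$ is continuous, concave, and zero at both endpoints.

If $\psi$ is strictly concave, so is $H$. Otherwise $\psi$ is affine on some interval. Then $H$ is affine along the segment between two distinct elements of $\mathcal P_0$ that differ only where both take values in that interval. Finally, a continuous affine $H$ equals $\int H(\delta_s)\,dF(s)$, which is constant when $H$ is location-free. ∎

## Appendix D: Proofs of Section 4

**Proof of Theorem 5.**

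*(a)* We may assume $\mathbb E\,\mathrm{KL}(G\|\lambda)<\infty$. Partition $[0,1]$ into $[0,2^{-n}]$ and the subsequent dyadic intervals, each closed on the right. Let $p$, $q$ and $\ell$ be the vectors of cell probabilities under $F$, $G$ and $\lambda$. Define

$$H_n(F)=-\sum_kp_k\log p_k+\sum_{k:\,\ell_k>0}p_k\log\ell_k.$$

This is a continuous concave function of the values $x_k=F(k2^{-n})$, for $1\le k<2^n$.

It is also supermodular. The linear terms and the terms for the two end cells are modular. Every other term has the form $\psi(x_k-x_{k-1})$ with $\psi$ concave. When two vectors are replaced by their maximum and minimum, the two values of $x_k-x_{k-1}$ keep their sum and stay between their original values. By concavity, the sum of their images under $\psi$ cannot decrease.

Direct differentiation gives $D_{H_n}(G,F)=\mathrm{KL}(q\|p)$, including the value $+\infty$ when $p_k=0<q_k$ for some $k$. Applying Lemma 7 to the IC models $(F,G_\varepsilon)$, and then Lemma 8, yields

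$$\mathbb E\,\mathrm{KL}(q\|p)\le\mathbb E H_n(F)-\mathbb E H_n(G).$$

If $\ell_k=0$, then $q_k=0$ almost surely, and MC forces $p_k=0$ almost surely. The inequality therefore reads

$$\mathbb E\,\mathrm{KL}(q\|p)+\mathbb E\,\mathrm{KL}(p\|\ell)\le\mathbb E\,\mathrm{KL}(q\|\ell).$$

Along refining finite partitions that generate the Borel $\sigma$-field, the discrete relative entropy increases to the relative entropy. Monotone convergence in all three terms completes the proof.

*(b)* Let $b$ be a smooth function that is zero near $0$ and $1$, equals a constant $b_0>0$ near $\frac12$, and satisfies $|b|+|b'|<1$. For $\Theta$ uniform on $[0,2\pi]$, define the random quantile functions

$$q_+(u)=u+b(u)\cos\Theta,\qquad q_-(u)=u+b(u)\cos(\Theta+u),$$

and let $R_\pm=q_\pm^{-1}$. For each $u$, the variables $q_+(u)$ and $q_-(u)$ have the same law. Since $\{R_\pm(t)\ge u\}=\{q_\pm(u)\le t\}$, so do $R_+(t)$ and $R_-(t)$ for each $t$.

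Let $\Delta(u)=\mathbb E\log q_+'(u)-\mathbb E\log q_-'(u)$. This smooth function vanishes near $0$. By Jensen's inequality,

$$\Delta(\tfrac12)=-\mathbb E\log(1-b_0\sin\Theta)>0.$$

Hence $\kappa=\Delta-\int_0^1\Delta$ is not identically zero. For small $\varepsilon>0$, the maps $T_\pm(u)=u\pm\varepsilon\int_0^u\kappa$ are smooth diffeomorphisms of $[0,1]$. By Lemma 10, $(F,G)=(R_\sigma,\ T_\sigma\circ R_\sigma)$ is STC.

A change of variables gives

$$h(F)=\int_0^1\log q_\sigma',\qquad h(G)=\int_0^1T_\sigma'\,\big(\log q_\sigma'-\log T_\sigma'\big).$$

Since $\int\kappa=0$, we have $\int T_\sigma'\log T_\sigma'=O(\varepsilon^2)$. Therefore

$$\mathbb E h(G)-\mathbb E h(F)=\frac\varepsilon2\int_0^1\kappa\Delta+O(\varepsilon^2)=\frac\varepsilon2\int_0^1\kappa^2+O(\varepsilon^2),$$

which is positive for small $\varepsilon$. ∎

**Proof of Proposition 6.**

*(a)* For independent $Y,Y'\sim P$, we have $\Gamma(P)=\frac12\mathbb E|Y-Y'|$ and $\operatorname{Var}P=\frac12\mathbb E(Y-Y')^2$. On $\{0,\dots,n\}$ this gives $\Gamma\le\operatorname{Var}\le n\Gamma$. Lemma 7 gives $\mathbb E\Gamma(F)\ge\mathbb E\Gamma(G)$, and the claim follows.

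*(b)* Let $N$ be a nonnegative integer variable with $\Pr(N\ge k)=2^{-k}$, so that $\mathbb EN^2=3$. For $0\le j<n$, let $F_j$ be the law of $\min(\max(N,j),n)$. Let $G_0=\frac12\delta_0+\frac12\delta_n$, and let $G_j=\delta_j$ for $j\ge1$. Choose the pair $(F_j,G_j)$ with probability proportional to $w_j$, where $w_0=1$ and $w_j=2^{j-1}$ for $j\ge1$.

Fix a threshold $k\in\{0,\dots,n-1\}$. For $j>k$, we have $F_j(k)=G_j(k)=0$. For $j\le k$, we have $F_j(k)=1-2^{-k-1}$. These indices have total weight $2^k$, and the weighted average of their values $G_j(k)$ is $(2^k-\frac12)/2^k=1-2^{-k-1}$. So TC holds.

The weighted residuals at $k$ sum to zero and are nonnegative for $j\ge1$. Their sum over any initial segment of indices is therefore nonpositive. Since $F_0\ge F_1\ge\cdots$, every upper set selects an initial segment. So IC holds.

Finally, $\operatorname{Var}F_j\le\mathbb E(N-j)_+^2=3\cdot2^{-j}$. Hence

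$$0<\sum_jw_j\operatorname{Var}F_j\le\frac32(n+1),\qquad\sum_jw_j\operatorname{Var}G_j=\frac{n^2}4,$$

which gives the stated ratio.

*(c)* Choose $P,Q\in\mathcal P_1$ so close to $\delta_0$ and $\delta_1$ that $\Gamma(P),\Gamma(Q)\le\varepsilon$ and $\Gamma((P+Q)/2)\ge\frac14-\varepsilon$. Let $F$ be a fair choice between $P$ and $Q$, and let $G=(P+Q)/2$. This model is MC, and $\Gamma$ vanishes on point masses. For $\varepsilon<\frac18$, Lemma 11 gives a regular model satisfying QC and MC whose ratio is at most $2\varepsilon/(\frac14-2\varepsilon)$. Let $\varepsilon\to0$. ∎
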